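# Measuring a local Hamiltonian to fixed relative resolution with one constant-size joint measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal energy measurement returns the eigenvalue of an eigenstate from one copy. Estimators built from single-qubit measurements add noise of their own, which can be comparable to the norm of the Hamiltonian. We show that one small joint measurement removes almost all of this noise. For any $k$-local qubit Hamiltonian $H$, with no assumption on its interaction graph, our protocol selects at most $b$ qubits by adaptive importance sampling, measures the others in random Pauli bases, and then measures the selected qubits together. The outcome is unbiased. In every state, its variance exceeds that of the ideal measurement by $O_k(b^{-2/(k+1)})\|H\|^2$, and a variant for $k=2$ achieves $O(1/b)\|H\|^2$. For fixed $k$ and $\epsilon$, the energy of a single copy can therefore be measured destructively to resolution $\epsilon\|H\|$ with a number of entangling gates independent of the system size. Both rates are optimal in the worst case among protocols that measure single qubits and then one block. For $k=2$ and $k\ge4$, any adaptive sequence of destructive $b$-qubit measurements on one copy has worst-case noise $\Omega_k(b^{-2/k})\|H\|^2$.

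## I. Introduction

The energy is among the first things one wants to know about a quantum state. A projective measurement of a Hamiltonian $H$ in the state $\rho$ has variance $\mathbb V_\rho[H]=\mathrm{Tr}[H^2\rho]-\mathrm{Tr}[H\rho]^2$. No unbiased measurement does better, and this variance vanishes on eigenstates. Phase estimation approximates the projective measurement, but its gate count grows with the number of Pauli terms of $H$ or with the $\ell_1$ norm $\|h\|_1$ of their coefficients [5].

Much work has therefore gone into single-qubit measurements. Huang *et al.* introduced classical shadows [2], which were later biased and grouped to suit a given Hamiltonian [3, 4]. Guo, Pan and Rebentrost studied the *operator shadow*, which samples Pauli terms by importance and has variance $O(\|h\|_1^2)$ [1]. Dimension-free inequalities for local operators [6–8] imply that classical shadows have variance $O_k(\|H\|^2)$. These bounds control the mean over many copies. They do not make a single outcome resemble an energy measurement.

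More is known under additional assumptions. Averages of one-site observables nearly commute in large systems [10]. For lattice models, measuring patches in their eigenbases reduces the variance on eigenstates [11]. Junta theorems approximate a bounded local operator by one acting on few qubits [8, 9], but in the normalized Frobenius norm, which describes the maximally mixed state.

In this paper, we determine how large a final joint measurement must be to approximate the ideal measurement of an arbitrary $k$-local Hamiltonian in an arbitrary state. At resolution $\epsilon\|H\|$, the worst-case answer is $\Theta(\epsilon^{-2})$ qubits for $k=2$ and $\Theta_k(\epsilon^{-(k+1)})$ qubits for $k\ge3$. These bounds do not depend on the number of qubits or terms. Allowing many destructive joint measurements lowers the exponent by at most one when $k\ge4$, and does not lower it when $k=2$.

Our method assigns importance to qubits instead of terms. The difficulty is that the important qubits can depend on the state, and measuring one of them by accident already spoils the outcome. We locate them from a sparse sample of the same copy.

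Several ingredients have precedents. Measuring part of a system and keeping the rest is the hybrid shadow of Ref. [12], and related steps occur in state certification [13, 14]. Subsampling and rescaling the variables of a polynomial was used by Aaronson and Ambainis [15]. Adaptive importance sampling was used by Bravyi *et al.* to simulate query algorithms [16].

## II. Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm of a vector or tensor. A Hamiltonian $H=\sum_Ph_PP$ on $n$ qubits is *$k$-local* if each of its $L$ Pauli terms acts on at most $k$ qubits. We take $k\ge2$, since a $1$-local Hamiltonian can be measured exactly, qubit by qubit.

Let $\sigma_i=(X_i,Y_i,Z_i)$. Replacing each $\sigma_i$ in $H$ by a vector $x_i\in\mathbb R^3$ gives the polynomial
$$p(x)=\mathrm{Tr}\Big[H\bigotimes_{i=1}^n\frac{I+x_i\cdot\sigma_i}{2}\Big].$$
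It has degree at most $k$ and is affine in each $x_i$. If all $|x_i|\le1$, then $|p(x)|\le\|H\|$. For $J\subseteq[n]$, let $\nabla_Jp$ be the tensor obtained by differentiating once in each $x_j$ with $j\in J$. Taylor's formula reads $p(x+\xi)=\sum_J\nabla_Jp(x)[\xi_J]$, where $[\xi_J]$ denotes contraction with $\bigotimes_{j\in J}\xi_j$.

A measurement consists of a POVM $\{E_y\}$ with finitely many outcomes and a reported value $\lambda_y\in\mathbb R$ for each outcome. We use Ozawa's measure of error [17].

**Definition 1 (Noise).** The noise operator of a measurement with respect to $H$ is
$$\Delta=\sum_y(\lambda_y-H)E_y(\lambda_y-H)\succeq0 .$$
We call $\|\Delta\|$ the *noise*. The measurement has *resolution* $\epsilon\|H\|$ if $\|\Delta\|\le\epsilon^2\|H\|^2$.

On an eigenstate, $\mathrm{Tr}[\Delta\rho]$ is the mean squared error. If the measurement is unbiased, meaning $\sum_y\lambda_yE_y=H$, then $\Delta=\sum_y\lambda_y^2E_y-H^2$. In that case every state satisfies
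$$\mathbb V[\lambda]=\mathbb V_\rho[H]+\mathrm{Tr}[\Delta\rho].\tag{1}$$
Small noise also controls the distribution of the outcome. The following form of the Davis–Kahan bound [21] is proved in Appendix A.

**Lemma 1.** Suppose a measurement has resolution $\epsilon\|H\|$. Let $\lambda$ be its outcome on a state $\rho$, and let $\lambda^*$ be the outcome of the projective measurement of $H$ on $\rho$. For all $e\in\mathbb R$ and $\delta>0$,
$$\mathbb P[\lambda\ge e+\delta]^{1/2}\le\mathbb P[\lambda^*>e]^{1/2}+\epsilon\|H\|/\delta .$$
The same holds for $-\lambda$ and $-\lambda^*$.

**Definition 2 (Protocols).** A *$b$-block protocol* acts on one copy of a state. It repeatedly chooses a block of at most $b$ remaining qubits, applies any POVM to the block, and discards it. Finally it reports a real number. All choices may depend on $H$, on random coins, and on earlier outcomes. In a *final-block protocol*, every block except the last is a single qubit.

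## III. Importance-sampled hybrid shadow

Measuring qubit $i$ in a uniformly random Pauli basis $\mu\in\{1,2,3\}$ gives a sign, which we record as $s_i=\pm3e_\mu$. Let $\Omega$ be the set of these six vectors. After a set $S$ of qubits has been measured, the *residual Hamiltonian* is obtained from $H$ by substituting $s_i$ for $\sigma_i$ for all $i\in S$.

A *selection rule* measures qubits one at a time in this way. It uses its coins and the earlier outcomes to choose the next qubit or to stop. Our first lemma turns the design of a good rule into a classical problem: avoid the qubits at which the gradient of $p$ is large.

**Lemma 2 (Noise of a selection rule).** Run a selection rule, measure the residual Hamiltonian projectively, and report its eigenvalue. This measurement is unbiased, and
$$\|\Delta\|\le3\max_{s\in\Omega^n}\mathbb E\sum_{i\in S(s)}|\nabla_ip(s)|^2 .$$
Here $S(s)$ is the set selected when the outcomes are read from the string $s$, and the expectation is over the coins of the rule.

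*Proof.* The one-qubit POVM has effects $(I\pm\sigma^\mu)/6$. The first and second moments of its outcome are therefore represented by $s^\mu\mapsto\sigma^\mu$ and $s^\mu s^{\mu'}\mapsto3\delta_{\mu\mu'}I$.

Condition on the history up to a step that measures qubit $i$. Write the current residual Hamiltonian as $G=A_0+\sum_\mu\sigma_i^\mu A_\mu$, where the Hermitian operators $A_0,\dots,A_3$ act on the other remaining qubits. The step replaces $G$ by $G'=A_0+\sum_\mu s_i^\mu A_\mu$. Let brackets denote expectation values in the conditional state at the relevant time. Then $\mathbb E\langle G'\rangle=\langle G\rangle$, which proves unbiasedness. Moreover,
$$\mathbb E\langle G'^2\rangle-\langle G^2\rangle=3\sum_{\mu}\langle A_\mu^2\rangle-\Big\langle\Big(\sum_\mu\sigma_i^\mu A_\mu\Big)^2\Big\rangle\le3\sum_{\mu}\langle A_\mu^2\rangle.\tag{2}$$

Measurements on different qubits commute. The history thus has the same law as if we first measured all $n$ qubits, obtaining $s\in\Omega^n$, and then ran the rule on $s$ with independent coins. Given the history, the $\mu$-th component of $\nabla_ip(s)$ is the outcome of an unbiased measurement of $A_\mu$. By Eq. (1), its conditional second moment is at least $\langle A_\mu^2\rangle$.

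Now average Eq. (2) over histories and sum over the steps. The left side telescopes to $\mathbb E\lambda^2-\mathrm{Tr}[H^2\rho]=\mathrm{Tr}[\Delta\rho]$. The right side is at most $3\,\mathbb E\sum_{i\in S(s)}|\nabla_ip(s)|^2$. Maximizing over $s$ and $\rho$ proves the claim. ∎

The gradient at $s$ is not known while the rule runs. We use a larger quantity that is stable under subsampling.

**Definition 3 (Importance).** For $\tau\ge1$, the importance of qubit $i$ at $x$ is
$$w_i(x;\tau)=\Big(\sum_{J\not\ni i}\tau^{2|J|}\,|\nabla_J\nabla_ip(x)|^2\Big)^{1/2}.$$

Put $d=k-1$ in this section. Only sets with $|J|\le d$ contribute, so for $\kappa\ge1$,
$$|\nabla_ip(x)|\le w_i(x;\tau)\le w_i(x;\kappa\tau)\le\kappa^dw_i(x;\tau).\tag{3}$$
The next lemma is a mixed-norm inequality of Littlewood type. Similar inequalities underlie the Bohnenblust–Hille estimates of Refs. [7, 8, 18].

**Lemma 3 (Total importance).** If $|x_j|\le3$ for all $j$, then $\sum_iw_i(x;1)\le\Lambda\|H\|$, where $\Lambda=k\,36^k$.

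*Proof.* Normalize $\|H\|=1$. Suppose all $|y_j|\le R$, with $R\ge1$. The polynomial $t\mapsto p(ty/R)$ is bounded by $1$ on $[-1,1]$, so the extremal property of Chebyshev polynomials gives
$$|p(y)|\le(2R)^k.\tag{4}$$
Now let all $|y_j|\le5$, and let $v_j$ be a unit vector along $\nabla_jp(y)$. Bernstein's inequality for $t\mapsto p(y+tv)$ at $t=0$ gives
$$\sum_i|\nabla_ip(y)|\le k\max_{|t|\le1}|p(y+tv)|\le k\,12^k.\tag{5}$$

Let $\zeta$ have $3n$ independent uniform sign coordinates, and set $g_i=|\nabla_ip(x+\zeta)|$. Taylor's formula and orthogonality give $\|g_i\|_{L^2}=w_i(x;1)$. Bonami's inequality states that a polynomial of degree $d$ in independent uniform signs satisfies $\|f\|_{L^4}\le3^{d/2}\|f\|_{L^2}$ [19]. Applying it to each component and using Minkowski's inequality gives the same bound for $g_i$.

Hölder's inequality $\|g_i\|_{L^2}^3\le\|g_i\|_{L^1}\|g_i\|_{L^4}^2$ then yields $w_i(x;1)\le3^d\,\mathbb Eg_i$. Since $|x_j+\zeta_j|<5$, we can sum over $i$ using Eq. (5). ∎

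A *pilot sample* at rate $q$ contains each qubit independently with probability $q$. It defines $\tilde s_j=s_j/q$ for sampled qubits and $\tilde s_j=0$ for the others.

**Lemma 4 (Estimating importance).** Fix $s\in\Omega^n$ and $q\in(0,1]$. Let $\tau=3/\sqrt q$ and $w_i=w_i(s;\tau)$. Let $\hat w_i$ be the maximum of $w_i(\tilde s;\tau)$ over $k$ independent pilot samples. Then
$$\mathbb E\,\hat w_i^2\le k2^dw_i^2,$$
and, if $w_i>0$,
$$\mathbb E\,(w_i/\hat w_i)^2\le4k(8d)^d.$$

*Proof.* Consider one pilot sample. The vectors $\xi_j=\tilde s_j-s_j$ are independent and centered, with $\mathbb E|\xi_j|^2\le\tau^2$. Writing $T_J=\nabla_J\nabla_ip$, we have
$$T_J(\tilde s)-T_J(s)=\sum_{U\supsetneq J,\ i\notin U}T_U(s)[\xi_{U\setminus J}].$$
The summands are centered and mutually orthogonal. By Cauchy–Schwarz, the summand for $U$ has second moment at most $\tau^{2|U\setminus J|}|T_U(s)|^2$. The binomial theorem therefore gives, for $\kappa\ge1$,
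$$\mathbb E\sum_J(\kappa\tau)^{2|J|}|T_J(\tilde s)-T_J(s)|^2\le\big((1+\kappa^{-2})^d-1\big)\,w_i(s;\kappa\tau)^2.\tag{6}$$
Taking $\kappa=1$ gives $\mathbb E\,w_i(\tilde s;\tau)^2\le2^dw_i^2$, and the first claim follows.

For $\kappa^2\ge8d$, the prefactor in Eq. (6) is at most $2d/\kappa^2$. By Markov's inequality and the triangle inequality, $w_i(\tilde s;\kappa\tau)\ge w_i(s;\kappa\tau)/2$ except with probability $8d/\kappa^2$. When this holds, Eq. (3) gives $w_i(\tilde s;\tau)\ge w_i/(2\kappa^d)$.

Hence $Z=(w_i/2\hat w_i)^{1/d}$ satisfies $\mathbb P[Z>\kappa]\le(8d/\kappa^2)^k$ for $\kappa^2\ge8d$. Integrating,
$$\mathbb EZ^{2d}\le(8d)^d\Big(1+\int_1^\infty2d\,u^{2d-1-2k}\,du\Big)=k(8d)^d .$$
This is the second claim. ∎

These three lemmas give our main upper bound.

**Theorem 1 (Importance-sampled hybrid shadow).** Let $H$ be any $k$-local Hamiltonian and let $b\ge1$ be an integer. Algorithm 1 is an unbiased final-block protocol with block size at most $b$. In every state $\rho$,
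$$\mathbb V[\lambda]\le\mathbb V_\rho[H]+C_k\,b^{-2/(k+1)}\|H\|^2,$$
where $C_k=k^{O(k)}$ depends only on $k$.

> **Algorithm 1.** Importance-sampled hybrid shadow
>
> **Input:** the Pauli coefficients of $H$, a block size $b$, and one copy of $\rho$.
>
> 1. Set $q=b^{-2/(k+1)}$ and draw $k$ independent pilot samples at rate $q$.
> 2. Measure each qubit in their union once, in a random Pauli basis.
> 3. Compute the weights $\hat w_i$ of Lemma 4.
> 4. Keep the $b$ unmeasured qubits of largest weight, or all of them if fewer remain. Measure the other qubits in random Pauli bases.
> 5. Measure the residual Hamiltonian on the kept qubits.
>
> **Output:** the eigenvalue found in step 5.

*Proof.* Normalize $\|H\|=1$. By Lemma 2 and Eq. (1), it suffices to fix $s\in\Omega^n$ and bound $\mathbb E\sum_{i\in S(s)}g_i^2$, where $g_i=|\nabla_ip(s)|$. Lemma 3 and Eq. (3) give
$$g_i\le w_i,\qquad\sum_ig_i\le\Lambda,\qquad\sum_iw_i\le\tau^d\Lambda .$$
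A qubit is measured in step 2 with probability at most $kq$. This step therefore contributes at most $kq\Lambda^2$.

Let $\hat W=\sum_i\hat w_i$. Every qubit measured in step 4 has $\hat w_i\le\hat W/b$. The contribution of this step is thus at most
$$\sum_{i:\,g_i>0}g_i^2\,\mathbb E\frac{\hat W}{b\hat w_i}\le\frac1b\sum_{i:\,g_i>0}g_i\,\|\hat W\|_{L^2}\,\|w_i/\hat w_i\|_{L^2}.$$
Lemma 4 and Minkowski's inequality give $\|\hat W\|_{L^2}\le\sqrt{k2^d}\,\tau^d\Lambda$. By the second part of Lemma 4, the last display is at most
$$2k\Lambda^2(12\sqrt d)^d\,q^{-d/2}/b .$$
Our choice of $q$ makes $q^{-d/2}/b=q$. The theorem follows with $C_k=3k\Lambda^2\big(1+2(12\sqrt d)^d\big)$. ∎

### A. Two-local Hamiltonians

For $k=2$, a better rate is possible and the block can be chosen in advance. We use the factorization form of Grothendieck's inequality [20]. It states that every real matrix can be written as
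$$A=\mathrm{diag}(\pi)^{1/2}\,U\,\mathrm{diag}(\pi')^{1/2},$$
where $\pi,\pi'$ are probability vectors and $\|U\|\le2\|A\|_{\infty\to1}$.

**Theorem 2.** For every $2$-local $H$ and $b\ge1$, there is an unbiased final-block protocol with a fixed block of at most $b$ qubits and noise $O(\|H\|^2/b)$.

*Proof.* The gradient of $p$ is affine, so $\nabla p(x)=A(1,x)$ for a $3n\times(3n+1)$ matrix $A$. Up to an overall sign, every sign vector has the form $(1,x)$ with $|x_j|=\sqrt3$. Lemma 3 therefore gives $\|A\|_{\infty\to1}\le\sqrt3\Lambda\|H\|$.

Factor $A$ as above. Keep each qubit that has a row with $\pi$-weight greater than $1/b$. There are fewer than $b$ such qubits. For $s\in\Omega^n$, the set $S$ of the other qubits satisfies
$$\sum_{i\in S}|\nabla_ip(s)|^2\le\frac1b\big|U\,\mathrm{diag}(\pi')^{1/2}(1,s)\big|^2\le\frac{9\|U\|^2}{b}.$$
Lemma 2 completes the proof. ∎

### B. Explicit implementation

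Algorithm 1 does not need to know $\|H\|$. Each Pauli term contributes to at most $2^k$ entries of the tensors $\nabla_Jp(\tilde s)$. Accumulating these entries in a search tree gives all the weights. The classical work in steps 1–4 is therefore $\widetilde O_k(L+n)$ arithmetic operations.

Only step 5 uses entangling gates. It can be performed exactly by a change of basis with $2^{O(b)}$ gates.

It can also be approximated more cheaply. The residual Hamiltonian has at most $(3b+1)^k$ terms. Each non-identity coefficient is an entry of some $\nabla_Jp(x)$, where $J\neq\emptyset$ and $x$ equals $s$ on measured qubits and zero elsewhere. By Lemma 3, its absolute value is at most $\Lambda\|H\|$. For fixed $k$, standard Hamiltonian simulation and phase estimation [22] thus reproduce step 5 to error $\epsilon\|H\|$, with any constant success probability, using $(b^k/\epsilon)^{O(1)}$ gates and ancillas. This approximate version need not be exactly unbiased.

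### C. Generalization to multiple observables

The single-qubit measurements can be completed before the observable is chosen from the span of a given list.

**Corollary 1 (Linear combinations chosen afterwards).** Let $H_1,\dots,H_M$ be $k$-local. Single-qubit measurements reduce one copy of a state to classical data and at most $Mb$ qubits, with the following property. For any $\gamma\in\mathbb R^M$ chosen independently of the data, one joint measurement on these qubits completes an unbiased measurement of $\sum_m\gamma_mH_m$ with noise at most
$$C_k\,b^{-2/(k+1)}\Big(\sum_m|\gamma_m|\,\|H_m\|\Big)^2 .$$

*Proof.* Use common pilot samples and keep the union of the $M$ blocks. The measured set is contained in the set that Algorithm 1 would measure for each $H_m$. For fixed $s$, the quantity $(\mathbb E\sum_{i\in S(s)}|\nabla_ip(s)|^2)^{1/2}$ is a seminorm in $p$. Apply its triangle inequality, the estimate in the proof of Theorem 1, and Lemma 2. ∎

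## IV. Lower bounds

The following bounds allow arbitrary POVMs on each block, and they do not assume unbiasedness.

**Theorem 3.** For each $k\ge2$ there is $c_k>0$ with the following property. For every $b\ge1$ and each case below, there is a nonzero $k$-local Hamiltonian $H$ satisfying the stated bound.

(a) If $k\ge3$, every final-block protocol with block size at most $b$ has noise at least $c_kb^{-2/(k+1)}\|H\|^2$.

(b) If $k=2$ or $k\ge4$, every $b$-block protocol has noise at least $c_kb^{-2/k}\|H\|^2$.

(c) If $k\ge4$, every final-block protocol that chooses its block of at most $b$ qubits before measuring, possibly at random, has noise at least $c_k\|H\|^2$.

Part (a) matches Theorem 1, and part (b) with $k=2$ matches Theorem 2. Part (c) shows that the block must be chosen adaptively when $k\ge4$.

We first make reductions that leave $\Delta$ unchanged. Coins are recorded in the history and appear as scalar factors in the effects. Each POVM is refined to rank one, and the extra information is ignored. Any qubits left unmeasured are measured individually just before the last block, and their outcomes are ignored. Each final effect then has the form $E_y=|\phi_y\rangle\langle\phi_y|$, where $\phi_y$ is an unnormalized product over the blocks of that run.

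For a Hermitian operator $K$, define
$$\nu_K(\rho)^2=\sum_y\big\|E_y^{1/2}(\lambda_y-K)\rho^{1/2}\big\|_F^2 .$$
Since $\nu_H(\rho)^2=\mathrm{Tr}[\Delta\rho]$ and $\sum_yE_y=I$, the triangle inequality gives
$$\|\Delta\|^{1/2}\ge\nu_K(\rho)-\|(H-K)\rho^{1/2}\|_F.\tag{7}$$

### A. A bounded Hamiltonian with many addresses

We build a Hamiltonian of bounded norm in which an address, stored in the state, switches on one of many interactions.

Let $d\ge2$ now denote a number of registers. Let $r\ge2d$ be a power of two, and put $a=r^2$. Each register $R_1,\dots,R_d$ has $a$ qubits, indexed by $\mathbb Z_r^2$. Let $c_{uv}\in\{\pm1\}^a$, for $(u,v)\in\mathbb Z_r^2$, be the rows of a Hadamard matrix. Define
$$F^l_{uv}=\frac1a\sum_{j\in R_l}c_{uv}(j)Z_j .$$
Orthogonality of the rows gives $\sum_{u,v}(F^l_{uv})^2=I$.

An *address* is a pair $\alpha=(u,t)\in\mathbb Z_r^d\times\{0,\dots,2d-1\}$. Set $u_{d+1}=u_1+t$. The codeword of $\alpha$ is the computational basis state in which register $R_l$ has $Z$-values $c_{u_lu_{l+1}}$. Distinct addresses have distinct codewords.

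Suppose each address comes with a Hermitian operator $K_\alpha$ of norm at most $2$. It may act on a set $Q_\alpha$ of at most two register qubits and on any additional *target* qubits. Let $f_\alpha$ be the product $\prod_{l=1}^dF^l_{u_lu_{l+1}}$ with $Z_j$ replaced by zero for $j\in Q_\alpha$, and put
$$H=\sum_\alpha f_\alpha K_\alpha.\tag{8}$$
Let $\Pi_\alpha$ project the register qubits outside $Q_\alpha$ onto the codeword of $\alpha$.

**Lemma 5.** We have $\|H\|\le4d\,2^d$ and $\|(H-K_\alpha)\Pi_\alpha\|\le4d\,7^d/a$ for every $\alpha$.

*Proof.* The operators $f_\alpha$ and $K_\alpha$ act on disjoint qubits, so $\pm H\preceq2\sum_\alpha|f_\alpha|$. The right side is diagonal. Fix a basis state, and consider the $r\times r$ matrices with entries $|F^l_{uv}|+2/a$. Each has Frobenius norm at most $1+2/r\le2$.

For fixed $t$, the sum of $|f_\alpha|$ over $u$ is at most the trace of the product of these $d$ matrices, with the columns of the last one shifted by $t$. Since $d\ge2$, this trace is at most the product of their Frobenius norms. Summing over $t$ proves the first bound.

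On a basis state in the range of $\Pi_\alpha$, the $l$-th factor of $f_\beta$ is within $6/a$ of $\delta_l$. Here $\delta_l$ is $1$ if the codewords of $\alpha$ and $\beta$ agree on $R_l$, and $0$ otherwise. Hence
$$\|(f_\beta-\delta_{\alpha\beta})\Pi_\alpha\|\le\prod_l(\delta_l+6/a)-\prod_l\delta_l .$$
Fix the $t$-component of $\beta$, expand the product, and sum over its $u$-component. Consider a term with $j$ factors $6/a$.

- If $1\le j<d$, the remaining factors fix at least $d-j+1$ of the $d$ indices. The term sums to at most $r^{j-1}(6/a)^j\le6^j/a$.
- If $j=d$, the term sums to $r^d(6/a)^d\le6^d/a$.

The total is at most $7^d/a$. Summing over the $2d$ values of $t$ and using $\|K_\beta\|\le2$ proves the second bound. ∎

### B. One final block

Measuring a spin along the wrong axis adds noise that later measurements cannot remove.

**Lemma 6.** Let $K=\sum_j\theta_jP_j$, where $P_j$ is a Pauli operator on qubit $j$. Let $\rho=2^{-|S|}I_S\otimes\rho'$. Consider a collection of outcomes with effects $G\otimes E'_y$, where $\sum_yE'_y=I$ and $G$ is proportional to a product $\bigotimes_{j\in S}\varphi_j$ of pure states. Their contribution to $\nu_K(\rho)^2$ is at least
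$$2^{-|S|}\,\mathrm{Tr}[G]\sum_{j\in S}\theta_j^2\big(1-\mathrm{Tr}[P_j\varphi_j]^2\big).$$

*Proof.* The projectors $\Gamma_j=(I-\varphi_j)\otimes\bigotimes_{l\in S\setminus\{j\}}\varphi_l$ are mutually orthogonal and commute with $\rho$. Thus
$$\|E_y^{1/2}(\lambda_y-K)\rho^{1/2}\|_F^2\ge\sum_{j\in S}\|E_y^{1/2}(\lambda_y-K)\Gamma_j\rho^{1/2}\|_F^2 .$$
In the $j$-th summand, only $\theta_jP_j$ survives, because $\varphi_j(I-\varphi_j)=0$. The summand equals
$$2^{-|S|}\,\mathrm{Tr}[G]\,\theta_j^2\big(1-\mathrm{Tr}[P_j\varphi_j]^2\big)\mathrm{Tr}[E'_y\rho'].$$
Summing over $y$ proves the lemma. ∎

*Proof of Theorem 3(a).* Take $d=k-1$. For each $u\in\mathbb Z_r^d$, add a group $T_u$ of $a$ targets, giving $r^{k+1}$ targets in total. Identify the $2d$ values of $t$ with the pairs $(l,P)\in[d]\times\{X,Y\}$. For $\alpha=(u,t)$, let $i(\alpha)$ be qubit $(u_1,u_2)$ of register $R_l$. Set $Q_\alpha=\{i(\alpha)\}$ and
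$$K_\alpha=P_{i(\alpha)}+\frac1a\sum_{j\in T_u}P_j .$$
The Hamiltonian in Eq. (8) is then $k$-local. Assume $r^{k+1}\ge2b$, let $\rho_\alpha=\Pi_\alpha/\mathrm{Tr}\,\Pi_\alpha$, and choose $\alpha$ uniformly.

Let $\chi$ be the history just before the first step that either involves a register qubit or is the last block. Up to this point, only individual targets have been measured. They are maximally mixed, so $\mathbb P[\chi]$ does not depend on $\alpha$.

We bound the contribution of the continuations of $\chi$ to $\mathbb E_\alpha\nu_{K_\alpha}(\rho_\alpha)^2$. For any pure qubit state $\varphi$, the average of $1-\mathrm{Tr}[P\varphi]^2$ over $P\in\{X,Y\}$ is at least $1/2$. There are two cases.

*The next step measures a single register qubit $i$.* We have $i(\alpha)=i$ with probability $1/(da)$, independently of $P$. For these addresses, qubit $i$ is also maximally mixed. Apply Lemma 6 to each outcome of this step, and keep only the term for $i$. The contribution is at least $\mathbb P[\chi]/(2da)$.

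*The next step is the last block.* Then at least half of all targets have already been measured. On average, at least $a/2$ of them lie in $T_u$, and $P$ is independent of $u$. Lemma 6 gives a contribution of at least $\mathbb P[\chi]/(4a)$.

Summing over $\chi$, we find an address with $\nu_{K_\alpha}(\rho_\alpha)^2\ge1/(2da)$. Equation (7) and Lemma 5 now give
$$\|\Delta\|^{1/2}\ge\frac1{\sqrt{2d}\,r}-\frac{4d\,7^d}{r^2}.$$
This is $\Omega_k(1/r)$ once $r$ exceeds a constant depending on $k$. We can choose such an $r$ with $r^{k+1}\ge2b$ and $r=O_k(b^{1/(k+1)})$. Since $\|H\|=O_k(1)$, the claim follows. ∎

### C. Many blocks

For a *hub* qubit $0$ and a set $T$ of $m$ other qubits, define the exchange interaction
$$K(0,T)=\frac1{2m}\sum_{j\in T}(X_0X_j+Y_0Y_j).$$
Its norm is at most $1$. Let $\omega$ be a computational basis state in which the hub and all of $T$ are in $|0\rangle$, and let $W=m^{-1/2}\sum_{j\in T}X_j$. The states $\omega$ and $\psi_\pm=(X_0\pm W)\omega/\sqrt2$ are eigenstates of $K(0,T)$, with eigenvalues $0$ and $\pm m^{-1/2}$.

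**Lemma 7.** Suppose that, on input $\omega$, the block containing the hub includes at most $m/16$ qubits of $T$ in expectation. Then the mean squared errors of the protocol on these three eigenstates sum to at least $1/(400m)$.

*Proof.* Write $[O]_y=\langle\phi_y|O|\omega\rangle$. For each outcome $y$, split $W=W'+W''$, where $W''$ contains the terms in the block of the hub. Both $\phi_y$ and $\omega$ factor between this block and its complement, so
$$[X_0]_y\,[W']_y=[I]_y\,[X_0W']_y.\tag{9}$$

The operator $W''$ is determined by the history before the hub is measured. It acts only on qubits that are still unmeasured at that time. Summing first over the continuations of each such history gives
$$\sum_y|[W'']_y|^2=\sum_y|[X_0W'']_y|^2\le\frac1{16}.$$
Also $\sum_y|[X_0]_y|^2=\sum_y|[X_0W]_y|^2=1$. The triangle inequality then gives $\sum_y|[X_0W']_y|^2\le(5/4)^2$.

Suppose the errors sum to less than $1/(400m)$, and let $\mathcal Y=\{y:\lambda_y>1/(2\sqrt m)\}$. By Markov's inequality, $\mathcal Y$ has probability above $0.99$ on $\psi_+$, and below $0.01$ on both $\psi_-$ and $\omega$. Equation (9) and Cauchy–Schwarz give
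$$
\begin{aligned}
0.98&<\mathbb P_{\psi_+}[\mathcal Y]-\mathbb P_{\psi_-}[\mathcal Y]\le2\sum_{y\in\mathcal Y}\big|[X_0]_y[W]_y\big|\\
&\le2\sum_{y\in\mathcal Y}\big|[I]_y[X_0W']_y\big|+2\sum_y\big|[X_0]_y[W'']_y\big|\\
&\le2\cdot\frac1{10}\cdot\frac54+2\cdot\frac14=0.75 .
\end{aligned}
$$
This is a contradiction. ∎

*Proof of Theorem 3(b).* For $k=2$, take $H=K(0,T)$ with $m=16b$ and apply Lemma 7.

For $k\ge4$, take $d=k-2$ and add target groups $T_u$ of size $a$ as before. There are now $r^k$ targets. Assume $r^k\ge32b$. Arrange the $da$ register qubits in a cycle, and call one of them $0$. We use two types of addresses.

- For $t<d$, let $i$ be qubit $(u_1,u_2)$ of $R_{t+1}$, and let $i'$ be its successor on the cycle. Set $K_\alpha=K(i,\{i'\})$ and $Q_\alpha=\{i,i'\}$. Every edge of the cycle arises in this way.
- For $t\ge d$, set $K_\alpha=K(0,T_u)$ and $Q_\alpha=\{0\}$.

The Hamiltonian in Eq. (8) is $k$-local. For each $\alpha$, let $\omega_\alpha$ have all targets and all of $Q_\alpha$ in $|0\rangle$, and let it agree with the codeword of $\alpha$ elsewhere. The three associated eigenstates of $K_\alpha$ lie in the range of $\Pi_\alpha$.

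Let $\chi$ be the history before the first block $B_\chi$ that contains a register qubit. Let $\mathbb P[\chi]$ be its probability when all targets are in $|0\rangle$. This does not depend on the state of the registers. Call $\chi$ *split* if $B_\chi$ omits some register qubit.

*Split histories have total probability at least $1/32$.* For every split history, $B_\chi$ contains exactly one endpoint of some edge. Hence some fixed edge is cut with probability at least $1/(32da)$. Choose an address for this edge. All three of its eigenstates have the targets in $|0\rangle$. After each history that cuts the edge, apply Lemma 7 with $m=1$ to the rest of the protocol. The three unconditional errors sum to at least $1/(12800\,da)$.

*Split histories have total probability less than $1/32$.* On all other histories, the hub $0$ lies in $B_\chi$. Fix $t=d$ and average over $u$. On input $\omega_\alpha$, the expected fraction of $T_u$ in the block of the hub is at most
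$$\frac1{32}+\frac b{r^k}\le\frac1{16}.$$
For some $u$, Lemma 7 therefore gives a total error of at least $1/(400a)$.

In both cases, some state $\rho$ supported in the range of some $\Pi_\alpha$ has $\nu_{K_\alpha}(\rho)=\Omega_k(1/r)$. Equation (7) and Lemma 5 give $\|\Delta\|=\Omega_k(r^{-2})\|H\|^2$ for large enough $r$. Choosing $r=O_k(b^{1/k})$ proves the claim. ∎

*Proof of Theorem 3(c).* Use the Hamiltonian of part (b), with $r$ large enough that $da\ge16b$. The block contains at most $b$ edges of the cycle and is chosen independently of the input. Some edge therefore lies inside it with probability at most $1/16$.

Lemma 7 with $m=1$ gives a state in the range of the corresponding $\Pi_\alpha$ with $\nu_{K_\alpha}^2\ge1/1200$. For large $r$, Eq. (7) and Lemma 5 give $\|\Delta\|=\Omega_k(\|H\|^2)$. ∎

## V. Comparison with operator shadow and classical shadow

The one-shot operator shadow of Ref. [1] reports $\pm\|h\|_1$, so its noise operator is $\|h\|_1^2I-H^2$. The classical shadow reports $p(s)$, which is at most $6^k\|H\|$ in absolute value by Eq. (4). By Theorem 3(b) with $b=1$, no single-qubit protocol has worst-case noise below a constant times $\|H\|^2$, even for $k=2$. Table I collects these bounds.

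| Method | Largest joint measurement | Upper bound on added variance |
|---|---|---|
| Operator shadow [1] | 1 qubit | $\Vert h\Vert_1^2$ |
| Classical shadow [2] | 1 qubit | $36^k\Vert H\Vert^2$ |
| This work, $k=2$ | $b$ qubits | $O(1/b)\Vert H\Vert^2$ |
| This work, $k\ge3$ | $b$ qubits | $O_k(b^{-2/(k+1)})\Vert H\Vert^2$ |
| Projective measurement | $n$ qubits | $0$ |

*Table I. Variance in excess of $\mathbb V_\rho[H]$, uniformly over states.*

For a lattice model with bounded couplings, bounded degree and extensive norm, Lemma 2 shows that ordinary classical shadows already have noise $O(\|H\|^2/n)$. Theorem 1 removes such structural assumptions. It covers impurities coupled to many spins, dense and irregular couplings, and interactions whose location depends on the state.

## VI. Application for single-copy energy estimation

**Corollary 2.** Fix $k$, and let $0<\epsilon\le1/2$. Let $H$ be a $k$-local Hamiltonian on any number of qubits. The following hold with a final block of $O_k(\epsilon^{-(k+1)})$ qubits and success probability $0.99$.

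(a) For any state $\rho$ and any $\delta>0$, the value $\mathrm{Tr}[H\rho]$ can be estimated to additive error $\delta$ using
$$O\!\left(1+\frac{\mathbb V_\rho[H]+\epsilon^2\|H\|^2}{\delta^2}\right)$$
copies. The implied constant is absolute.

(b) One copy of an eigenstate suffices to estimate its eigenvalue to error $\epsilon\|H\|$. Besides single-qubit Pauli measurements, this requires $O_k(\epsilon^{-O(k^2)})$ gates and ancillas.

*Proof.* For (a), choose $b$ so that the noise in Theorem 1 is at most $\epsilon^2\|H\|^2$. Average independent runs and apply Chebyshev's inequality.

For (b), choose resolution $\epsilon\|H\|/40$. The exact outcome is within $\epsilon\|H\|/2$ of the eigenvalue except with probability $1/400$. Implement step 5 by phase estimation as in Section III B, with error $\epsilon\|H\|/2$ and failure probability $1/400$. ∎

For states that are not eigenstates, Lemma 1 compares the outcome of one run with the true energy distribution. The gate count in (b) is independent of $n$, $L$ and $\|h\|_1$. In comparison, the gate bound for randomized phase estimation [5] at the same resolution scales as $\|h\|_1^2/(\epsilon\|H\|)^2$, which is of order $n^{k-1}/\epsilon^2$ for dense $k$-body Ising couplings with random signs.

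## VII. Conclusion

For fixed locality and fixed resolution relative to $\|H\|$, an energy measurement needs entanglement on only a bounded number of qubits. A sparse pilot sample of the same copy identifies them. We determined the optimal size of a final block up to factors depending on $k$.

The constants are large and have not been optimized. The protocol destroys the state and does not give fixed absolute precision for an extensive Hamiltonian with a constant-size block. The lower bounds concern destructive measurements of a single copy.

For protocols with many blocks, the exponent of $1/\epsilon$ in the optimal block size lies between $k$ and $k+1$ for $k\ge4$, and between $2$ and $4$ for $k=3$. Closing these gaps, and understanding protocols that measure a qubit gently and return to it later, remain open.

## Appendix A: Proof of Lemma 1

Define the isometry $V\psi=\bigoplus_yE_y^{1/2}\psi$ and the operator $D=\bigoplus_y\lambda_yI$. Then $(DV-VH)^\dagger(DV-VH)=\Delta$.

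Let $P$ be the spectral projector of $D$ onto $[e+\delta,\infty)$, and let $Q$ be that of $H$ onto $(-\infty,e]$. The operator $\exp(-t(D-e))\,PVQ\,\exp(t(H-e))$ tends to zero as $t\to\infty$. Integrating its derivative gives
$$PVQ=\int_0^\infty\exp(-t(D-e))\,P(DV-VH)Q\,\exp(t(H-e))\,dt .$$
Hence $\|PVQ\|\le\epsilon\|H\|/\delta$. Finally,
$$\mathbb P[\lambda\ge e+\delta]^{1/2}=\|PV\rho^{1/2}\|_F\le\|(I-Q)\rho^{1/2}\|_F+\|PVQ\|,$$
and $\|(I-Q)\rho^{1/2}\|_F^2=\mathbb P[\lambda^*>e]$. Replacing $H$ and $\lambda$ by their negatives gives the other tail. ∎
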